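# Optimal Supervised Centrality Estimation without Low Rank or an Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outcome that depends on the centralities of a noisy network can be used to estimate them. Existing guarantees for such supervision need the noise to be negligible next to the eigengap, give explicit risks only at rank one, and come with no lower bound. We determine the optimal error, constant included, for networks with an arbitrary spectrum. At any fixed noise level, observing a uniformly oriented network amounts to placing an explicit Gaussian prior on its hub and authority centralities. This yields a closed-form optimal estimator, node-level intervals and, for undirected networks, an exact formula for the minimax risk. As the noise vanishes, penalizing the violation of Kleinberg's equations is locally minimax at fixed networks. Consistency then depends on the proportion of singular values near the top, not on the gap. For some spectra, supervised estimation is consistent although every unsupervised estimator is asymptotically orthogonal to the truth.

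*Keywords:* Hub centrality, Authority centrality, Minimax risk, Free convolution, Network regression

## 1 Introduction

Network centrality is used to explain outcomes ranging from the performance of venture capital funds (Hochberg et al., 2007) to currency risk premiums (Richmond, 2019). The networks in such studies are measured with error, and the centralities computed from them inherit it.

Cai et al. (2021) observed that the outcome can repair part of this error. They model the adjacency matrix as a true network plus Gaussian noise, and the outcome as a linear function of the true hub and authority centralities. Their SuperCENT method fits both equations jointly. It improves on the two-stage practice of computing singular vectors first and regressing afterwards.

Their theory requires the noise to be negligible relative to the gap between the two largest singular values. The unsupervised estimator is already consistent under that condition, so the theory stops short of the networks that need supervision most. Two questions remain.

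- **(Q1)** For which networks can supervision recover the centralities?
- **(Q2)** What is the smallest possible error, and which estimator attains it?

We address both with no condition on the rank or the gap.

First, we find the entire posterior distribution of the centralities at any fixed noise level, when the singular values are arbitrary and the singular vectors are uniformly distributed. It is asymptotically the posterior under a Gaussian prior whose precision is an explicit function of the observed network (Theorem 1). One linear system therefore gives the optimal estimator and intervals for individual nodes.

Second, for undirected networks we show that the minimax risk converges to
$$\int\frac{\kappa\,d\mu(x)}{|1-x+\kappa G(x)|^2+s\kappa}.$$
Here $\kappa$ is the noise-to-signal ratio of the network, $s$ is the signal-to-noise ratio of the regression, $\mu$ is the limiting spectrum of the observed network and $G$ is its Cauchy transform. No tuning of SuperCENT attains this risk unless the limiting true spectrum is a single point (Theorem 2).

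Third, we treat fixed networks with vanishing noise, allowing covariates and arbitrary correlation between hubs and authorities. We give a finite-sample risk bound and a local minimax bound with the same constant (Theorem 3). For a regression of fixed strength, and subject to identification, consistency is possible exactly when a vanishing proportion of the singular values lies within the noise level of the largest.

The paper touches three lines of research. The first is regression on noisy networks. Le and Li (2020) and Cai (2022) study regression on estimated eigenvectors, and Shen and Kolaczyk (2026) study recovery of the most central nodes. These papers estimate eigenvectors from the network alone. Our estimator has the form of the network penalties of Li et al. (2019), with a penalty that is derived from the centrality model.

The second is optimal estimation of a spike. For a low-rank signal in white noise, Bayes risks are known, also with side information (Lelarge and Miolane, 2019; Reeves, 2020). This corresponds to a point-mass spectrum here. Spikes in rotationally invariant noise are studied by Barbier et al. (2022, 2024), using the replica method, and by Chen et al. (2026). For arbitrary spectra without supervision, Wahl (2020) proves lower bounds by a van Trees inequality on the orthogonal group. Theorem 3(i) adapts his idea.

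The third is the study of eigenvectors of deformed random matrices. Mean squared overlaps between true and observed eigenvectors are known (Capitaine, 2013; Allez et al., 2014; Noiry, 2021), and underlie rotationally invariant denoising (Bun et al., 2016). Finitely many overlaps are asymptotically Gaussian under regularity conditions (Bourgade and Yau, 2017; Benigni, 2020). These facts do not exclude a better nonlinear estimator. That requires the joint conditional law of all the overlaps, which Theorem 1 supplies.

Section 2 sets out the framework and Section 3 the estimators. Section 4 states the results, Section 5 works through an example, and Section 6 concludes. All proofs are in the Supplement.

## 2 A framework for arbitrary networks

### 2.1 Set-up and background

The hub and authority centralities of a directed network are its leading left and right singular vectors (Kleinberg, 1999). We use the model of Cai et al. (2021), rescaled so that the centralities have length one and the leading singular value is one:
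$$A=A_0+E,\qquad A_0=uv^\top+\sum_{l=2}^n d_l u_l v_l^\top,\tag{1a}$$
$$y=X\beta_x+\sqrt n\,(\beta_u u+\beta_v v)+\sigma_y\varepsilon.\tag{1b}$$
The matrices $U=(u,u_2,\dots,u_n)$ and $V=(v,v_2,\dots,v_n)$ are orthogonal, and $1\ge d_2\ge\dots\ge d_n\ge0$. The entries of $E$ are independent $N(0,\kappa/n)$, and $\varepsilon\sim N(0,I_n)$ is independent of $E$. The design $X$ is fixed and has rank $p$. In the original units $\kappa=\sigma_a^2/(nd^2)$, and the original theory assumes $\kappa/(1-d_2)^2\to0$.

For an undirected network, $V=U$, $\beta_v=0$ and $d_l\in[-1,1]$. The noise is then symmetric, with variance $\kappa/n$ off the diagonal and $2\kappa/n$ on it.

We allow $d_2=1$. The parameter includes the leading pair $(u,v)$ that enters (1b), together with its sign.

### 2.2 A common form

For an undirected network put $N=n$, $H=A$ and $z=u$. For a directed network put
$$N=2n,\qquad H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad z=\frac1{\sqrt2}\binom uv.$$
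Define $H_0$ and $W$ from $A_0$ and $E$ in the same way. To remove the unrestricted $\beta_x$, let the rows of $\Pi$ be an orthonormal basis of the orthogonal complement of the columns of $X$, and set $Y=\Pi y/(\sigma_y\sqrt N)$. Then
$$H=H_0+W,\qquad H_0z=z,\qquad Y=Lz+\epsilon,\qquad \epsilon\sim N(0,I/N).\tag{2}$$
Here $L=\sigma_y^{-1}\Pi(\beta_uI,\ \beta_vI)$, or $L=\sigma_y^{-1}\beta_u\Pi$ if the network is undirected. Unless stated otherwise $L$ may be any fixed matrix, which also covers several outcomes and outcomes missing at some nodes. The strength of supervision is
$$s=N^{-1}\operatorname{tr}L^\top L.$$

Estimators are functions of $(A,Y)$, and the loss is $\|\hat z-z\|^2$. For given $d_2,\dots,d_n$, let $R_n^{\max}$ be the minimax risk over $U,V$. We say that the orientation is *uniform* if $U,V$ are independent Haar matrices (one Haar matrix if undirected). This is the design of the phase-transition experiment in Cai et al. (2021). Let $R_n^{\rm av}\le R_n^{\max}$ be the smallest risk averaged over a uniform orientation.

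## 3 Methodology

### 3.1 The two-stage procedure and SuperCENT

The two-stage procedure estimates $z$ by the leading eigenvector of $H$. SuperCENT minimizes a weighted sum of the squared regression residuals and the squared error of a rank-one fit to $A$. For an undirected network without covariates, its first-order condition has the form
$$(a_1I+a_2A)\,\hat u=a_3Y,\qquad (a_1,a_2,a_3)\ne0.\tag{3}$$
The scalars depend on the data and the tuning parameter. Any rescaling of $\hat u$ satisfies a relation of the same form.

### 3.2 Supervised spectral filtering

For a function $f\ge0$, define
$$\hat z_f=\arg\min_x\ \|Y-Lx\|^2+x^\top f(H)x=\{f(H)+L^\top L\}^{-1}L^\top Y.\tag{4}$$
We shrink $\hat z_f$ to length one if it is longer, and set it to zero if the matrix is singular.

For small noise we use $F_0(x)=(1-x)^2/\kappa$. The penalty is then proportional to $\|u-Av\|^2+\|v-A^\top u\|^2$, the violation of Kleinberg's equations.

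Larger noise calls for a correction. Suppose the empirical spectral distribution of $H_0$ converges to $\nu$. That of $H$ then converges to the law $\mu$ whose Cauchy transform $G(\zeta)=\int(\zeta-x)^{-1}d\mu(x)$ solves
$$G(\zeta)=\int\frac{d\nu(a)}{\omega(\zeta)-a},\qquad \omega(\zeta)=\zeta-\kappa G(\zeta),\qquad \operatorname{Im}\zeta>0.\tag{5}$$
Both functions extend continuously to the real line (Lemma S1). We use
$$F(x)=\frac{|1-\omega(x)|^2}{\kappa}=\frac{|1-x+\kappa G(x)|^2}{\kappa}.\tag{6}$$
The true spectrum enters only through $G$, which can be read off the observed network. Algorithm 1 also estimates $\kappa,\beta_u,\beta_v$. Like the oracle tuning of SuperCENT, it uses the two noise levels.

**Algorithm 1.** *Input:* $A$ in any units, its entrywise noise level $\sigma_a$, the data $X,y$, the noise level $\sigma_y$, and a bandwidth $\eta>0$.

1. Set $\bar A=A/(\sigma_a\sqrt n)$, $\bar y=\Pi^\top\Pi y/\sqrt n$ and $\bar m=\|\bar A\|_F^2/n$.
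2. Set $T_0=\|\bar y\|^2-\sigma_y^2$, $T_1=\|\bar A^\top\bar y\|^2-\bar m\|\bar y\|^2$ and $T_2=\|\bar A\bar y\|^2-\bar m\|\bar y\|^2$. Take $T_2=0$ if the network is undirected.
3. Set $1/\hat\kappa=\bar m-1+(T_1+T_2)/T_0$ and $(\hat\beta_u^2,\hat\beta_v^2)=T_0(T_1,T_2)/(T_1+T_2)$, taking positive parts. Give $\hat\beta_u\hat\beta_v$ the sign of $\bar y^\top\bar A\bar y$.
4. Form $H$ from $\hat\kappa^{1/2}\bar A$. Return (4) with $f=F$, using these estimates and replacing $G(x)$ by $N^{-1}\operatorname{tr}(x+i\eta-H)^{-1}$.

## 4 Theoretical properties

Write $J=F(H)+L^\top L$ and $J_0=(I-H_0)^2/\kappa+L^\top L$. Let $a_j$ run over $d_2,\dots,d_n$ for an undirected network, and over $\pm d_2,\dots,\pm d_n$ for a directed one. Define
$$r(A_0)=\frac{\operatorname{tr}J_0^{-1}}N,\qquad S_n=\frac1N\sum_j\frac{\kappa}{(1-a_j)^2+s\kappa},\qquad S_*=\int\frac{\kappa\,d\nu(a)}{(1-a)^2}\in(0,\infty].$$

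**Assumption 1.** For a constant $C_0$, $s\ge1/C_0$ and $\|L\|^2\le C_0s$.

**Assumption 2.** The ratio $\kappa>0$ is fixed, $s$ is bounded, and the empirical spectral distribution of $H_0$ converges to some law $\nu$.

**Assumption 3.** For a constant $\tau>0$, $J_0\succeq\tau sI$.

Assumption 1 holds in (1) when $p\le n/2$ and the regression signal-to-noise ratio stays away from zero. Assumption 2 puts no restriction on $\nu$, and the convergence always holds along subsequences. Assumption 3 is used only in Theorem 3. It says that no approximate solution of Kleinberg's equations is invisible to the regression.

**Remark 1 (Verifying Assumption 3).** It holds for every undirected network when $p=0$. It holds for every directed network when $p=0$, $\kappa$ is bounded, and $\beta_u/\sigma_y$ and $\beta_v/\sigma_y$ are fixed with different absolute values. Indeed, for $x=(x_1,x_2)$,
$$\|(I-H_0)x\|\ge\big|\|x_1\|-\|x_2\|\big|,\qquad \sigma_y\|Lx\|\ge\big||\beta_u|\|x_1\|-|\beta_v|\|x_2\|\big|.$$
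With covariates and Assumption 1, it suffices that $1-d_2\gtrsim\sqrt{s\kappa}$ and $\|Lz\|^2\gtrsim s$, as one sees by splitting $x$ along $z$.

Our main result allows a general outcome model. Let $\mathcal W_2$ be the quadratic Wasserstein distance, and recall that $\|z\|=1$.

**Theorem 1 (Gaussian equivalence).** *Let the orientation be uniform and let Assumption 2 hold. Given $z$, let $Y$ be independent of $(A_0,E)$ with density $e^{-N\ell(z;Y)}$. Suppose that $e^{-N\ell(x;\cdot)}$ is a probability density for every $x\in\mathbb R^N$, and that $L^\top L\preceq\nabla_x^2\ell\preceq C_1I$ for a constant $C_1$. Suppose also that either Assumption 1 holds or $S_*>1$. Let $\mathsf P_n$ be the law of $z$ given $(A,Y)$, and let*
$$\mathsf Q_n(dx)\ \propto\ \exp\Big\{-\frac N2x^\top F(H)x-N\ell(x;Y)\Big\}\,dx.$$
*Then $\mathcal W_2(\mathsf P_n,\mathsf Q_n)\to0$ in probability.*

**Remark 2 (Scope).** The exact posterior integrates over all the other singular vectors, which have of order $n^2$ degrees of freedom. The theorem replaces that integral by the prior precision $NF(H)$. When $S_*>1$ one may take $L=0$, which covers logistic outcomes and the case of no outcome. In the linear model (2), $\mathsf Q_n=N(J^{-1}L^\top Y,\ J^{-1}/N)$.

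**Corollary 1 (Optimal estimation and inference).** *Consider (2) with uniform orientation, under Assumptions 1 and 2.*

1. *$R_n^{\rm av}=\mathbb E\min\{1,N^{-1}\operatorname{tr}J^{-1}\}+o(1)$, and the average risk of $\hat z_F$ is $R_n^{\rm av}+o(1)$.*
2. *The proportion of coordinates $z_i$ that lie in $\hat z_{F,i}\pm\Phi^{-1}(1-\alpha/2)\{(J^{-1})_{ii}/N\}^{1/2}$ tends to $1-\alpha$ in probability.*
3. *In model (1), let $\beta_u,\beta_v,\sigma_y$ be fixed, $p=o(n)$ and $\int a^2d\nu<1$. Up to sign, the distance from the output of Algorithm 1 to $\hat z_F$ tends to zero in probability as $n\to\infty$ and then $\eta\to0$.*

When the regression respects the symmetry of the network model, the average risk is also the worst-case risk.

**Theorem 2 (Exact minimax risk).** *Let $p=0$, let $\beta_u/\sigma_y\ne0$ be fixed, and let Assumption 2 hold. In (i)–(iii) the network is undirected, so $s=\beta_u^2/\sigma_y^2$.*

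*(i) The minimax risk and the worst-case risk of $\hat z_F$ both converge to*
$$R(s)=\int\frac{d\mu(x)}{F(x)+s}.$$

*(ii) As $s\downarrow0$, $R(s)\uparrow\min(1,S_*)$. Every estimator based on $A$ alone has $\liminf\mathbb E\sin^2\angle(\hat u,u)\ge\min(1,S_*)$ under uniform orientation.*

*(iii) If $\nu$ is not a point mass, every estimator satisfying (3) has average risk with $\liminf$ strictly larger than $R(s)$.*

*(iv) For a directed network with $\beta_v=0$, the minimax risk for the hub centrality converges to*
$$\int\Big\{\frac{2F(x)F(-x)}{F(x)+F(-x)}+\frac{\beta_u^2}{\sigma_y^2}\Big\}^{-1}d\mu(x).$$

**Remark 3 (Low rank).** If the rank is $o(n)$, then $\nu=\delta_0$ and $F(x)=(1+\kappa-x)/\kappa$ on the support of $\mu$. The optimal penalty is affine there, which matches the form (3), and $R(s)$ is the smaller root of $R^2-(1+\kappa+s\kappa)R+\kappa=0$. Part (iii) shows that this agreement with SuperCENT is confined to degenerate spectra.

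We now let $\kappa$ and $s$ vary with $n$. Parts (ii) and (iii) below concern a fixed network, with no averaging over orientations.

**Theorem 3 (Finite samples and fixed networks).**

*(i) For all $n$, $\kappa$, $L$ and all spectra, $R_n^{\rm av}\ge S_n/(1+S_n)$.*

*(ii) Under Assumptions 1 and 3, with $r=r(A_0)$ and $C$ depending only on $C_0$ and $\tau$,*
$$\mathbb E\|\hat z_{F_0}-z\|^2\le r\,(1+C\sqrt r),\qquad r\le C\{S_n+(ns)^{-1}\}.$$

*(iii) Suppose in addition that $\kappa\to0$, $r\to0$ and $nsr\to\infty$. For each $\delta>0$ there are sets $\mathcal U_n\ni A_0$ of networks within operator distance $O(\sqrt\kappa)$ of $A_0$ such that, for large $n$,*
$$(1-\delta)\,r\ \le\ \inf_{\hat z}\sup_{\mathcal U_n}\mathbb E\|\hat z-z\|^2\ \le\ \sup_{\mathcal U_n}\mathbb E\|\hat z_{F_0}-z\|^2\ \le\ (1+\delta)\,r.$$

**Remark 4 (The answer to Q1).** Fix the regression parameters and take either setting of Remark 1 with $p=0$. By (i) and (ii), $R_n^{\max}\to0$ if and only if $S_n\to0$. Equivalently, for every $K$,
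$$n^{-1}\#\{l:\ d_l\ge1-K\sqrt\kappa\}\to0.$$
Thus $o(n)$ singular values may tie with the largest one.

**Remark 5 (Rank one).** For a directed rank-one network with $p=o(n)$, under the conditions of (iii), $r\sim\kappa(1+s\kappa)/(1+2s\kappa)$. This is the mean of the two risks that Cai et al. (2021) report for optimally tuned SuperCENT. Part (iii) shows that their value is locally minimax.

## 5 An example with a vanishing gap

Take an undirected network with $d_l=1-(l-1)/n$, no covariates and fixed $s$. Let $1/n\ll\kappa\ll1$. Comparing the sum with an integral gives
$$S_n=\sqrt{\kappa/s}\,\arctan\{(s\kappa)^{-1/2}\}+O(1/(ns)),\qquad r=S_n+1/(ns).$$

| Data used | Smallest worst-case error |
|---|---|
| Network only | $\mathbb E\sin^2\angle(\hat u,u)\to1$ |
| Outcome only | $\mathbb E\Vert\hat u-u\Vert^2\to1/(1+s)$ |
| Both | $\mathbb E\Vert\hat u-u\Vert^2\sim\frac\pi2\sqrt{\kappa/s}\to0$ |

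The last row is Theorem 3(i)–(ii). The middle row is Theorem 2(i) for the uninformative network $A_0=I$, where $F=1$ on the support of $\mu$. The first row follows from Theorem 3(i) and inequality (S7) below, applied with a fictitious outcome of strength $\sqrt{\kappa/n}$.

The network alone therefore gives no correlation with the centrality. Adding an outcome with any fixed positive $R^2$ gives consistency.

## 6 Conclusion and discussion

We have found the optimal error of supervised centrality estimation for arbitrary spectra, and a closed-form estimator that attains it. Supervision changes which networks have estimable centralities: it replaces the eigengap condition by a condition on the proportion of near-leading singular values.

The results have limits. The noise is Gaussian and homoskedastic, and the lower bounds range over signed networks. At fixed noise, with covariates or with both $\beta_u$ and $\beta_v$ nonzero, optimality is proved on average over orientations, and the exact worst-case risk remains open. The estimator in Theorem 3 uses the leading singular value and the regression coefficients; we proved that these can be estimated at no cost only at fixed noise. Finite-sample performance has not been examined numerically.

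---

# Supplement

Section S1 fixes notation. Sections S2–S4 prove the results, and Section S5 collects the technical lemmas.

## S1 Notation and a rotation identity

The vector $z$ lies on $\mathcal S$, the unit sphere (undirected) or a product of two spheres of radius $2^{-1/2}$ (directed). Let $P$ project onto the tangent space of $\mathcal S$ at $z$. It commutes with $H_0$.

In the directed case let $\Theta=\operatorname{diag}(I,-I)$ and $z^-=\Theta z$. Then $\Theta$ anticommutes with $H$, $H_0$ and $W$, and $I-P=zz^\top+z^-z^{-\top}$. In the undirected case, delete all terms that contain $\Theta$ or $z^-$.

Put $M=PHP$ and $M_0=PH_0P$, viewed as operators on the range of $P$, and put $w=PWz$. Given $(H_0,z)$, the variables $M$, $w$ and $z^\top Wz$ are independent, with $w\sim N(0,\kappa P/N)$ and $z^\top Wz\sim N(0,2\kappa/N)$. Moreover,
$$Hz=z+w+(z^\top Wz)z,\qquad Hx=Mx+\langle w,x\rangle z-\langle\Theta w,x\rangle z^-\quad\text{if }Px=x.\tag{S1}$$

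For a fixed spectrum, the log-likelihood of the network is $n\operatorname{tr}(HH_0)/(2\kappa)$ plus a term free of the orientation. For $h=Ph$, let $K_h=hz^\top-zh^\top$ in the undirected case, and twice the block-diagonal part of this matrix in the directed case. Then $K_h$ is skew and $K_hz=h$. In the directed case $H_0H-HH_0$ is block diagonal. Hence in both cases
$$\frac{d}{dt}\Big|_{0}\frac n{2\kappa}\operatorname{tr}\big(He^{tK_h}H_0e^{-tK_h}\big)=\frac n{2\kappa}\operatorname{tr}\{K_h(H_0H-HH_0)\}=\frac N\kappa\,h^\top(I-H_0)w.\tag{S2}$$

## S2 Proof of Theorem 1

We show that the score of the posterior is nearly linear in $z$, and then apply a transport inequality. For random vectors, $o(1)$ means that the norm tends to zero in $L^2$. All moments of $\|W\|$ are bounded, so convergence in probability suffices for any quantity bounded by a polynomial in $\|W\|$. We may pass to subsequences freely.

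**(1) The posterior score.** Given $A$, the density of $z$ on $\mathcal S$ is proportional to $\Lambda(z)$, the integral of $\exp\{n\operatorname{tr}(HH_0)/(2\kappa)\}$ over the prior law of $H_0$ given $z$. Replacing $z$ by $e^{tK_h}z$ conjugates that law by $e^{tK_h}$. By (S2), the gradient along $\mathcal S$ is
$$\nabla\log\Lambda(z)=\frac N\kappa(I-\Xi)w,\qquad \Xi=\mathbb E[M_0\mid z,H]=\mathbb E[M_0\mid z,M].$$
Put $\psi=z-N^{-1}\nabla\log\Lambda(z)$. Steps (2)–(4) prove that
$$\psi=F(H)z+o(1).\tag{S3}$$

**(2) $\Xi$ is nearly a polynomial in $M$.** Fix $z$. The map $M\mapsto\Xi(M)$ is equivariant under changes of orientation. It is also a positive multiple of the gradient of the convex function $M\mapsto\log\mathbb E_{M_0}\exp\{n\operatorname{tr}(MM_0)/(2\kappa)\}$. Therefore
$$\operatorname{tr}\{(\Xi(M)-\Xi(M'))(M-M')\}\ge0.$$

The spectrum of $M$ is almost surely simple. Changing the sign of an eigenvector, or of a singular pair in the directed case, leaves $M$ fixed. So $\Xi$ is diagonal in the same eigenvectors or singular pairs. Let $M'$ exchange two of them. The inequality then shows that the diagonal entries of $\Xi$ and $M$ are ordered alike. In the directed case, changing the sign of a left singular vector alone shows that the entries are also nonnegative. Since $\|\Xi\|\le1$, we have $\Xi=\xi_n(M)$ for a random nondecreasing function $\xi_n:\mathbb R\to[-1,1]$.

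Let $\mu_n$ put mass $1/N$ on each eigenvalue of $M$. By interlacing and Lemma S1, $\mu_n\to\mu$, and $\mu$ has a bounded density. Let $\xi_n^\delta(x)$ be the average of $\xi_n$ over $[x-\delta,x+\delta]$. Monotonicity and Fubini's theorem give
$$\int|\xi_n-\xi_n^\delta|\,d\mu_n\le\int\{\xi_n(x+\delta)-\xi_n(x-\delta)\}\,d\mu_n\le2\sup_x\mu_n[x-\delta,x+\delta]\le C\delta+o_P(1).$$
With probability tending to one, $\mu_n$ is supported in a fixed compact interval. The function $\xi_n^\delta$ is $\delta^{-1}$-Lipschitz, so on that interval it is within $\delta$ of a Bernstein polynomial whose degree $k(\delta)$ is not random. For $k\ge k(\delta)$, the squared $L^2(\mu_n)$ distance from $\xi_n$ to the polynomials of degree at most $k$ is thus at most $C\delta+o_P(1)$.

The projection onto these polynomials is determined by the moments of $\mu_n$ and by
$$\int x^j\xi_n\,d\mu_n=\mathbb E[N^{-1}\operatorname{tr}M_0M^j\mid z,M].$$
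The law of $N^{-1}\operatorname{tr}M_0M^j$ does not depend on the orientation. Its mean is bounded, and its variance tends to zero by the Gaussian Poincaré inequality. Along a subsequence these variables converge in $L^2$ to constants for all $j$, and so do their conditional expectations. The moment matrices of $\mu$ are nonsingular, so the projection converges to a nonrandom polynomial $q_k$. As $w$ is independent of $M$ given $z$,
$$\lim_{k}\limsup_n\mathbb E\|(\Xi-q_k(M))w\|^2=\kappa\lim_k\limsup_n\mathbb E\int(\xi_n-q_k)^2d\mu_n=0.\tag{S4}$$

**(3) The score is nearly linear.** Let $f$ be a polynomial, or $f(x)=(\zeta-x)^{-1}$ with $\operatorname{Im}\zeta>0$. The conditional means and variances of Gaussian quadratic forms give
$$w^\top f(M)w\to\kappa\int f\,d\mu,\qquad w^\top\Theta f(M)w\to0.$$
The second limit uses $\operatorname{tr}\Theta f(M)=0$, which holds because the off-diagonal block of $M$ is square.

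Write $m_j=\int x^jd\mu$. By (S1), $w=(H-I)z+o(1)$ and $M^{j+1}w=HM^jw-\kappa m_jz+o(1)$. By induction, each $M^jw$ equals a nonrandom polynomial in $H$ applied to $z$, up to $o(1)$. With (S4), we obtain nonrandom polynomials $g_k$ such that
$$\lim_k\limsup_n\mathbb E\|\psi-g_k(H)z\|^2=0.\tag{S5}$$

**(4) Identification of the limit.** Again by (S1),
$$(\zeta-H)\{z+(\zeta-M)^{-1}w\}=(\omega(\zeta)-1)z+o(1).$$
So $z^\top(\zeta-H)^{-1}z\to1/(\omega(\zeta)-1)$. The spectral measure of $H$ at the vector $z$ therefore converges in probability to the compactly supported law $\rho$ with this Cauchy transform.

Let $\rho_\eta$ and $\mu_\eta$ be the convolutions of $\rho$ and $\mu$ with the Poisson kernel. Taking imaginary parts gives
$$|\omega(x+i\eta)-1|^2\rho_\eta(x)=\eta/\pi+\kappa\mu_\eta(x).$$
Integrate against a continuous function of compact support and let $\eta\to0$. Since $\omega$ is continuous up to the real line,
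$$F\,d\rho=d\mu.\tag{S6}$$

By (S5), $(g_k)$ is Cauchy in $L^2(\rho)$; call its limit $g$. For fixed $H$, the vector field $z\mapsto PH^jz$ on $\mathcal S$ has divergence $\operatorname{tr}(PH^j)-N(1-1/n)\,z^\top H^jz$. Integration by parts under the density $\Lambda$ gives
$$\mathbb E\langle\psi,H^jz\rangle=N^{-1}\mathbb E\operatorname{tr}(PH^j)+n^{-1}\mathbb E\,z^\top H^jz\to m_j.$$
Hence $\int x^jg\,d\rho=m_j$ for all $j$, so $g\,d\rho=d\mu$. By (S6), $g=F$ holds $\rho$-almost everywhere. As $F$ is continuous with quadratic growth, $\mathbb E\|(g_k-F)(H)z\|^2\to\int(g_k-F)^2d\rho$. This tends to zero with $k$, which proves (S3).

**(5) Curvature.** We show that $J\succeq cI$ with probability tending to one. If $S_*>1$, then $F$ is bounded away from zero by Lemma S1. Otherwise $F$ has exactly one zero $x_*$, and Assumption 1 holds. In the directed case $\operatorname{Re}\omega(0)=0$ by symmetry, so $x_*>0$.

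Let $\mathcal V$ be spanned by the eigenvectors of $H$ with eigenvalues within $\delta$ of $x_*$, taking $\delta<x_*$ in the directed case. With probability tending to one, $\dim\mathcal V\le C\delta N$. Given the spectrum of $H$, the orientation of $A$ is uniform. A unit vector $x\in\mathcal V$ with fixed coordinates in the eigenbasis is therefore uniform on $\mathcal S$, and $\mathbb E\|Lx\|^2=s$. Concentration on spheres gives
$$\mathbb P\big(|\,\|Lx\|^2-s\,|>s/4\big)\le2e^{-cn},$$
with $c$ independent of $\delta$.

For small $\delta$, a union bound over a $1/4$-net of size $9^{\dim\mathcal V}$ gives $\|Lx\|^2\ge s\|x\|^2/2$ on all of $\mathcal V$. Now write a general vector as $x=x_1+x_2$, with $x_1\in\mathcal V$ and $x_2\perp\mathcal V$. The claim follows from
$$x^\top Jx\ge c\|x_2\|^2+\|Lx\|^2,\qquad \sqrt{s/2}\,\|x_1\|\le\|Lx\|+\|L\|\|x_2\|.$$

**(6) From scores to laws.** Because $\mathbb E[e^{-N\{\ell(z+h)-\ell(z)\}}\mid z]=1$, the Hessian bound gives
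$$\mathbb E[e^{-N\langle h,\nabla\ell(z)\rangle}\mid z]\le e^{NC_1\|h\|^2/2}\quad\text{for all }h.$$
Thus $\mathbb E[\nabla\ell\,\nabla\ell^\top\mid z]\preceq C_1I/N$. In particular $\nabla\ell(z)$ is bounded in $L^2$, and $(I-P)\nabla\ell(z)=o(1)$.

Multiply each block of $z$ by an independent $(\chi_n^2/n)^{1/2}$ variable, and write the result as $x=Qz$ with $Q$ diagonal. Then $x=z+o(1)$, and the prior law of $x$ is $N(0,I/N)$. Its posterior density is
$$\pi(x)\propto e^{-N\|x\|^2/2}\,\Lambda(z(x))\,e^{-N\ell(z(x))}.$$
By (S3) and the Lipschitz continuity of $\nabla\ell$,
$$-N^{-1}\nabla\log\pi(x)=x-Q^{-1}\{N^{-1}\nabla\log\Lambda(z)-P\nabla\ell(z)\}=F(H)x+\nabla\ell(x)+o(1).$$

So the relative Fisher information of $\pi$ with respect to $\mathsf Q_n$ is $o_P(N^2)$. The density ratio is locally bounded. Its gradient is singular only where a block of $x$ vanishes, at most like the inverse norm of that block. For $n\ge3$ it therefore has the regularity required in Lemma S2. By step (5), that lemma applies with curvature $cN$ and gives $\mathcal W_2(\pi,\mathsf Q_n)\to0$ in probability. Finally, $\mathcal W_2(\pi,\mathsf P_n)\to0$ because $x=z+o(1)$. ∎

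## S3 Proofs of Corollary 1 and Theorem 2

### S3.1 Proof of Corollary 1

**Part 1.** The means of two laws differ by at most their $\mathcal W_2$ distance, and so do the square roots of their total variances. Let $m=\mathbb E[z\mid A,Y]$. Theorem 1 gives $m-J^{-1}L^\top Y\to0$ in probability, and the total posterior variance is $N^{-1}\operatorname{tr}J^{-1}+o_P(1)$. Both $\|m\|$ and that variance are at most one, and projection onto the unit ball is a contraction. Bounded convergence gives the claim.

**Part 2.** Given the data, couple $z$ with $x\sim\mathsf Q_n$ so that $\|z-x\|\to0$ in probability. With probability tending to one, $cI\preceq J\preceq CI$. Standardize each coordinate by its mean and variance under $\mathsf Q_n$. For a Lipschitz function $\phi$, the average of $\phi$ over the standardized coordinates is a $C$-Lipschitz function of the vector. Its values at $z$ and $x$ thus differ by $o_P(1)$. At $x$ it has the standard normal mean, and variance $O(1/N)$ by the Poincaré inequality. So the empirical law of the standardized errors converges to $N(0,1)$. Centering at $\hat z_F$ changes the center by $o_P(1)$ in norm and has no effect.

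**Part 3.** Let $\nu_2=\int a^2d\nu$, so that $\bar m\to1+\nu_2/\kappa$. As $p=o(n)$,
$$\bar y=\beta_uu+\beta_vv+\sigma_y\varepsilon/\sqrt n+o_P(1).$$
We have $\|\bar A^\top u\|^2\to1+1/\kappa$. The vector $\varepsilon$, and $v$ in the directed case, are isotropic and independent of $(AA^\top,u)$. The same holds with the roles of $u$ and $v$ exchanged. Therefore
$$T_0\to\beta_u^2+\beta_v^2,\qquad (T_1,T_2)\to(\beta_u^2,\beta_v^2)(1-\nu_2)/\kappa.$$
In the directed case $\langle u,v\rangle$, $v^\top A_0u$ and $n^{-1}\operatorname{tr}A_0$ have second moments $O(1/n)$. Hence $\bar y^\top\bar A\bar y\to\beta_u\beta_v/\sqrt\kappa$.

So $\hat\kappa$ is consistent, and $(\hat\beta_u,\hat\beta_v)$ is consistent up to a common sign. For fixed $\eta$, the empirical Cauchy transform converges to $G(x+i\eta)$ uniformly on compact sets. By continuity of $G$, the estimated $J$ converges to $J$ in operator norm in the stated double limit. Step (5) of Section S2 finishes the proof. ∎

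### S3.2 Proof of Theorem 2

**Parts (i) and (iv).** The undirected model is invariant under $(A,Y)\mapsto(OAO^\top,OY)$. The directed model with $\beta_v=0$ is invariant under $(A,Y)\mapsto(O_1AO_2^\top,O_1Y)$. These groups act transitively on orientations. The posterior mean and $\hat z_F$ are equivariant, so their risks are constant, and the minimax and Bayes risks agree.

In (i), $J=F(H)+sI$, so $N^{-1}\operatorname{tr}J^{-1}\to R(s)$. In (iv), $J$ splits into one $2\times2$ block for each singular value $x$ of $A$:
$$\begin{pmatrix}F_++\beta_u^2/\sigma_y^2&F_-\\F_-&F_+\end{pmatrix},\qquad F_\pm=\frac{F(x)\pm F(-x)}2.$$
The upper left entry of its inverse is the stated integrand. Apply the argument for Corollary 1 to the first block of $z$.

**Part (ii).** By monotone convergence and (S6), $R(0+)=\rho\{F>0\}$. This equals one if $S_*>1$.

Otherwise let $\zeta=x_*+i\eta$ with $\eta\to0$, so that $\omega=\omega(\zeta)\to1$. The imaginary part of (5) gives $\kappa\int|\omega-a|^{-2}d\nu\le1$. Hence $(\omega-a)^{-1}\to(1-a)^{-1}$ weakly in $L^2(\nu)$. It follows that $x_*=1+\kappa\int(1-a)^{-1}d\nu$, and that
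$$\rho\{x_*\}=\lim\frac{\zeta-x_*}{\omega-1}=1-\lim\int\frac{\kappa\,d\nu(a)}{(\omega-a)(1-a)}=1-S_*.$$

Given a unit vector $\hat u(A)$, the supervised estimator $s^{-1/2}\langle\hat u,Y\rangle\hat u$ has risk $\mathbb E\sin^2\angle(\hat u,u)+1/(ns)$, where we take $\beta_u>0$. Thus for every $s>0$,
$$\mathbb E\sin^2\angle(\hat u,u)\ge R_n^{\rm av}-1/(ns).\tag{S7}$$
Let $n\to\infty$ and then $s\to0$.

**Part (iii).** The excess average risk of $\hat u$ is $\mathbb E\|\hat u-m\|^2$. Suppose it tends to zero along a subsequence. Normalize $(a_1,a_2,a_3)$ in (3) to have length one. Then the smallest eigenvalue of the Gram matrix of $J^{-1}Y$, $AJ^{-1}Y$ and $Y$ tends to zero.

The spectral measure of $A$ at $Y$ converges to $s\rho+\mu$. So $1/(F+s)$, $x/(F+s)$ and $1$ are linearly dependent in $L^2(s\rho+\mu)$. Since $\mu$ has no atoms, $F(x)=b_0+b_1x$ holds $\rho$-almost everywhere for some constants $b_0,b_1$. Taking Cauchy transforms in (S6) gives
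$$G=\frac{b_0+b_1\zeta}{\omega-1}-b_1.$$
Substituting $\zeta=\omega+\kappa G$ gives $G=(b_0+b_1)/(\omega-1-b_1\kappa)$. By (5), the Cauchy transform of $\nu$ agrees on an open set with a function having a single pole. So $\nu$ is a point mass. ∎

## S4 Proof of Theorem 3

### S4.1 Proof of part (i)

Let $z_j$ be the eigenvector of $H_0$ belonging to $a_j$, namely $u_l$ or $(u_l,\pm v_l)/\sqrt2$. Rotation by $e^{tK_{z_j}}$ multiplies $U$ and $V$ on the right by fixed rotations, so it preserves Haar measure. Along it, $\dot z=z_j$ and $\dot z_j=-z$. By (S2), the derivative of the full log-likelihood is
$$\mathcal T_j=N\{\kappa^{-1}(1-a_j)\langle z_j,w\rangle+\langle Lz_j,\epsilon\rangle\},\qquad \mathbb E\mathcal T_j^2=N\{(1-a_j)^2/\kappa+s\}.$$

Let $m$ be the posterior mean and $q=\mathbb E\langle m,z\rangle=\mathbb E\|m\|^2=1-R_n^{\rm av}$. The rotation does not change $\mathbb E\langle m,z_j\rangle$. Differentiating gives $q=\mathbb E[\langle m,z_j\rangle\mathcal T_j]$. Apply Cauchy–Schwarz and sum over $j$:
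$$q^2S_n\le\sum_j\mathbb E\langle m,z_j\rangle^2\le\mathbb E\|m\|^2-\mathbb E\langle m,z\rangle^2\le q-q^2.$$
Hence $q\le1/(1+S_n)$. ∎

### S4.2 Proof of part (ii)

Set
$$\Delta=\frac{I-H_0}{\sqrt{s\kappa}},\qquad \Gamma=\frac{L^\top L}s,\qquad \Sigma=(\Gamma+\Delta^2)^{-1},\qquad \Omega=(I+\Delta^2)^{-1/2}.$$
Then $r=\operatorname{tr}\Sigma/(Ns)$, and the assumptions give $c\Omega^2\preceq\Sigma\preceq C\Omega^2$. So $\|\Omega\|_F^2\asymp Nsr$. This proves the stated bound on $r$. Since $\Omega z=z$, it also gives $1/(ns)\le Cr$. The loss is at most 4, so we may assume that $r$ is below a small constant.

Put $Z=W/\sqrt{s\kappa}$. By Lemma S3, $\mathbb E\|Z\|\le C$ and $\mathbb E\|\Omega Z\Omega\|\le C\sqrt r$. By the same lemma, the hypotheses of Lemma S4 fail with probability at most $2e^{-cns}\le Cr^2$. We work on the event where they hold, and use the matrices $\mathcal K$, $\mathcal Z$, $B_0$ and $B$ of that lemma.

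Before projection onto the unit ball, $\hat z_{F_0}$ is the first block of $B\binom{L^\top Y/s}{0}$. Since $\Delta z=0$, its error is the first block of
$$Bg=B_0g+B\mathcal ZB_0g,\qquad g=g'+\mathcal Zz',\quad g'=\binom{L^\top\epsilon/s}0,\quad z'=\binom z0.$$

**(1) The leading term.** The first block of $B_0g$ is $\Sigma(L^\top\epsilon/s+\Delta Zz)$. It is centered, with covariance $\Sigma(\Gamma+\Delta P\Delta)\Sigma/(Ns)\preceq\Sigma/(Ns)$. Its mean squared norm is thus at most $r$. It remains to bound the first block of $B\mathcal ZB_0g$ by $Cr$ in $L^2$.

**(2) The centered remainder.** We have $\|Bx\|\le C\|B_0x\|$. For fixed $x$,
$$\mathbb E\|B_0\mathcal Zx\|^2\le C\|\Omega\|_F^2\|x\|^2/(ns)\le Cr\|x\|^2.\tag{S8}$$
Likewise $\mathbb E\|B_0g'\|^2\le Cr$. By independence, $\mathbb E\|B_0\mathcal ZB_0g'\|^2\le Cr^2$.

The variance of a Gaussian quadratic form is at most twice the second moment of its decoupled version. Applying (S8) twice, the total variance of $B_0\mathcal ZB_0\mathcal Zz'$ is at most $Cr^2$.

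**(3) The mean of the remainder.** It remains to apply $B$ to
$$\mathbb E[\mathcal ZB_0\mathcal Z]z'=\binom{\mathbb E[Z(\Delta\Sigma\Delta-I)Z]z}{\mathbb E[Z\Sigma\Delta Z]z}.$$
For any fixed matrix $T$, direct computation gives
$$\mathbb E[ZTZ]z=\frac{\operatorname{tr}(T)\,z-\operatorname{tr}(\Theta T)\,z^-}{Ns}+O\Big(\frac{\|T\|}{ns}\Big).$$
Now $0\preceq I-\Delta\Sigma\Delta\preceq C_0(C_0I+\Delta^2)^{-1}\preceq C\Omega^2$, and $\|\Sigma\Delta\|_F^2\le\operatorname{tr}\Sigma$. The vector above therefore equals $\binom0{\gamma z+\gamma'z^-}+O(r)$, with $|\gamma|,|\gamma'|\le\sqrt{r/s}$.

From $(\mathcal K-\mathcal Z)\binom0z=-\binom{Zz}z$ we get $B\binom0z=-\binom0z-B\binom{Zz}0$. By (S8), its first block is at most $C\sqrt r$ in $L^2$. Next, $z^-$ is an eigenvector for the smallest eigenvalue of $\Omega$. Hence
$$\Big\|B\binom0{z^-}\Big\|\le C\|\Omega z^-\|\le C\|\Omega\|_F/\sqrt N\le C\sqrt{sr}.$$
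Both contributions are $O(r)$. The risk is therefore at most $(\sqrt r+Cr)^2+Cr^2$. ∎

### S4.3 Proof of part (iii)

Multiplying $d_2,\dots,d_n$ by $1-\kappa^{3/4}$ moves $A_0$ by $o(\sqrt\kappa)$. By Assumption 3, it changes the quadratic form $J_0$ by a factor $1+o(1)$. We may therefore assume $|d_l|\le1-\kappa^{3/4}$, and add the original network to $\mathcal U_n$ at the end.

**(1) The prior.** Let $(\lambda_k,e_k)$ be the eigenpairs of $PJ_0P$ on the range of $P$. By interlacing, $N^{-1}\sum_k\lambda_k^{-1}=r+O(1/(ns))\sim r$. Fix a large constant $K$ and put
$$h=\sum_k t_k\{K/(N\lambda_k)\}^{1/2}e_k,$$
where the $t_k$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. With $D=I-H_0$,
$$\|h\|=o(1),\qquad \|Dh\|^2\le K\kappa,\qquad \operatorname{Cov}(Dh)\preceq(K\kappa/N)\,I.\tag{S9}$$
The first two bounds hold on the whole support.

**(2) The networks.** Write $h=(h_1,h_2)/\sqrt2$ in the directed case, and $h_1=h_2=h$ otherwise. Define
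$$\vartheta^2=\frac{1+\|h_2\|^2}{1+\|h_1\|^2},\qquad g_1=\vartheta h_1-A_0h_2,\qquad g_2=\vartheta^{-1}h_2-A_0^\top h_1,\qquad g_0=\vartheta-1-g_2^\top h_2,$$
$$A(h)=A_0+g_0uv^\top+g_1v^\top+ug_2^\top.$$
Multiplying out gives $A(h)(v+h_2)=\vartheta(u+h_1)$ and $A(h)^\top(u+h_1)=\vartheta^{-1}(v+h_2)$. So $u+h_1$ and $v+h_2$, once normalized, form a singular pair with singular value one. Let $z_h\in\mathcal S$ be the corresponding vector. Put $g=(g_1,g_2)/\sqrt2$ in the directed case, and $g=g_1$ otherwise.

In the undirected case $\vartheta=1$. In the directed case $\vartheta^2=1-2h^\top\Theta h/(1+\|h_1\|^2)$, and $\Theta D+D\Theta=2\Theta$ gives
$$2e^\top\Theta h=e^\top\Theta Dh+(De)^\top\Theta h\quad\text{for every }e.\tag{S10}$$
Taking $e=h$ shows that $\vartheta-1$, $g-Dh$ and $g_0$ are all $o(\sqrt\kappa)$. Hence $\|A(h)-A_0\|=O(\sqrt\kappa)$. Also
$$\|(I-uu^\top)A(h)\|^2\le\|g_1\|^2+(1-\kappa^{3/4})^2<1.$$
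So the second singular value of $A(h)$ is below one, and $z_h$ is its centrality vector. Let $\mathcal U_n$ consist of these networks.

**(3) The lower bound.** Let $\partial_k$ be the derivative in $h$ along $e_k$. Recall that $\|De_k\|^2\le\kappa\lambda_k$ and $\lambda_k\ge\tau s$. By (S9) and (S10), each of $\partial_k\vartheta$, $\partial_kg-De_k$ and $\partial_kg_0$ is $o(\sqrt{\kappa\lambda_k})$ in $L^2$ of the prior, uniformly in $k$. Also $\partial_kz_h=e_k+O(\|h\|)$. The expected Fisher information along $e_k$ is therefore at most
$$N\,\mathbb E\big[\kappa^{-1}\{\|\partial_kg\|^2+(\partial_kg_0)^2\}+\|L\partial_kz_h\|^2\big]=N\lambda_k(1+o(1)).$$
The Fisher information of the prior along $e_k$ is $\pi^2N\lambda_k/K$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of a scalar target from below by its squared mean derivative, divided by the sum of these two informations. Thus, for every estimator,
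$$\mathbb E\langle\hat z-z_h,e_k\rangle^2\ge\frac{1-o(1)}{N\lambda_k(1+\pi^2/K)}.$$
Sum over $k$ and choose $K>\pi^2/\delta$.

**(4) The upper bound on $\mathcal U_n$.** Let $H(h)$ correspond to $A(h)$, and put $Z=(H(h)-H_0)/\sqrt{s\kappa}$. This matrix has bounded rank and bounded norm, and
$$\sqrt{s\kappa}\,Z=gz^\top+zg^\top-\Theta gz^{-\top}-z^-g^\top\Theta+o(\sqrt\kappa).$$
We have $\|\Omega g\|/\sqrt{s\kappa}\le\|\Omega\Delta h\|+o(1)=o(1)$, together with $\|\Omega z^-\|\le\sqrt{s\kappa}/2$ and $\|g\|=o(1)$. So $\|\Omega Z\Omega\|=o(1)$.

By Lemma S4, replacing $A_0$ by $A(h)$ changes $\Sigma$ by a matrix of bounded rank and norm $o(1)$. Uniformly on $\mathcal U_n$, Assumption 3 therefore holds with $\tau/2$, and $r(A(h))\sim r$. Part (ii) completes the proof. ∎

## S5 Technical lemmas

The first three lemmas are known results.

**Lemma S1** (Pastur, 1972; Dozier and Silverstein, 2007; Biane, 1997). *Under Assumption 2, the empirical spectral distribution of $H$ converges weakly in probability to the law $\mu$ defined by (5). The function $G$ extends continuously to the closed upper half-plane with $|G|\le\kappa^{-1/2}$, so $\mu$ has a bounded density. The map $x\mapsto\operatorname{Re}\omega(x)$ is an increasing bijection of $\mathbb R$. A real number $t$ belongs to $\omega(\mathbb R)$ if and only if $\kappa\int(t-a)^{-2}d\nu(a)\le1$.*

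In the directed case, (5) is the Dozier–Silverstein equation for square matrices, written for the symmetrized singular values.

**Lemma S2** (Bakry and Émery, 1985; Otto and Villani, 2000). *Let $q$ be a probability density on $\mathbb R^N$ with $-\nabla^2\log q\succeq aI$, where $a>0$. If $\pi$ is a probability density with finite second moment and $\sqrt{\pi/q}\in W^{1,2}_{\rm loc}$, then*
$$\mathcal W_2^2(\pi,q)\le a^{-2}\int\|\nabla\log(\pi/q)\|^2\,\pi.$$

**Lemma S3** (Chevet's inequality and Gaussian concentration; see Vershynin, 2018). *Let $\mathcal G$ have independent $N(0,1)$ entries, and let $T,T'$ be fixed matrices. Then*
$$\mathbb E\|T\mathcal GT'\|\le C(\|T\|_F\|T'\|+\|T\|\|T'\|_F).$$
*The norm exceeds its mean by $t\|T\|\|T'\|$ with probability at most $e^{-t^2/2}$.*

In both network models, $\sqrt{n/\kappa}\,W$ is the sum of a matrix $T\mathcal GT'$ and its transpose, with $\|T\|,\|T'\|\le1$.

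**Lemma S4.** *Under Assumptions 1 and 3, and in the notation of Section S4.2, the augmented least squares matrix and its inverse are*
$$\mathcal K=\begin{pmatrix}\Gamma&\Delta\\\Delta&-I\end{pmatrix},\qquad B_0=\begin{pmatrix}\Sigma&\Sigma\Delta\\\Delta\Sigma&\Delta\Sigma\Delta-I\end{pmatrix},$$
*and $B_0^2\preceq C\operatorname{diag}(\Omega^2,\Omega^2)$. For symmetric $Z$ put $\mathcal Z=\begin{pmatrix}0&Z\\Z&0\end{pmatrix}$. For each $C_2$ there are $c_2,C_3>0$ such that, if $\|Z\|\le C_2$ and $\|\Omega Z\Omega\|\le c_2$, then $B=(\mathcal K-\mathcal Z)^{-1}$ exists and*
$$B=B_0+B\mathcal ZB_0,\qquad \|Bx\|\le C_3\|B_0x\|,\qquad \|B-B_0\|\le C_3\|\Omega Z\Omega\|.$$
*The upper left block of $B$ is $\{\Gamma+(\Delta-Z)^2\}^{-1}$.*

*Proof.* Multiplication verifies the inverse. Since $\|\Sigma\|\le1/\tau$ and $0\preceq\Delta\Sigma\Delta\preceq I$, we have $\|B_0\|\le C$. Thus $\|x\|\le C\|\mathcal Kx\|$, and
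$$\|\operatorname{diag}(\Delta,\Delta)x\|\le\|\mathcal Kx\|+C\|x\|\le C\|\mathcal Kx\|.$$
So $\mathcal K^2\succeq c\operatorname{diag}(\Omega^{-2},\Omega^{-2})$, and inversion gives the bound on $B_0^2$.

It follows that $\|B_0\mathcal ZB_0\|\le C\|\Omega Z\Omega\|$. For small $c_2$ this gives $\|(B_0\mathcal Z)^2\|\le1/2$. Then
$$T=(I-B_0\mathcal Z)^{-1}=(I+B_0\mathcal Z)\{I-(B_0\mathcal Z)^2\}^{-1}$$
exists and has bounded norm, and $B=TB_0=B_0+TB_0\mathcal ZB_0$. This gives the three displayed claims. The last statement is the Schur complement formula. ∎
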